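# A Short Proof of the Peña–Prieto Theorem on Extreme-Kurtosis Projections

Claude

*Autonomous unpublished manuscript*

Peña and Prieto showed in 2001 that, for a mixture of two distributions with finite fourth moments, any direction of extreme projected kurtosis satisfies an explicit equation in the moments of the components. We give a short proof of this theorem, including the values of its coefficients. At an extreme direction, a certain cubic polynomial in the projection is uncorrelated with the data, and the Taylor expansion of this cubic about the mean of each component supplies the terms of the equation. No expression for the kurtosis in terms of the component moments is needed. The two corollaries, for elliptical components and for normal components with a common covariance matrix, are also proved.

KEY WORDS: Elliptical distributions; Finite mixtures; Linear discrimination; Projection pursuit.

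## 1. INTRODUCTION

Consider multivariate observations that come from two populations, with no record of which population produced each one. A common way of looking for the two groups is projection pursuit (Friedman and Tukey 1974; Huber 1985), in which the data are projected onto a direction that optimizes some index. To justify an index, one needs to know how its optimal directions are related to the parameters of the populations.

Peña and Prieto (2001) studied this question for the kurtosis coefficient. Their Theorem 1 holds for any two components with finite fourth moments. It gives an equation that links an extreme direction to the covariance matrices, the difference of the means, and the third and fourth central moments. For elliptical components the equation takes the form found by Anderson and Bahadur (1962) for linear classification rules, and for normal components with a common covariance matrix it leads to Fisher's discriminant. The proof has three stages: (i) the variance and the fourth moment of the projection are expanded in the moments of the components; (ii) both expansions are differentiated with respect to the direction; and (iii) the gradients are substituted into the first-order condition and the terms are regrouped.

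A simpler argument is available for normal components with a common covariance matrix. The projection is then the sum of a two-point variable and an independent normal variable, and Alashwali and Kent (2015, sec. 4) obtain its kurtosis from this representation. Radojičić, Nordhausen, and Virta (2021) develop the large-sample theory for the same model, and Grozavescu and Girolami (2026) work from a closed formula for two normal components. Peña, Prieto, and Viladomat (2010) allow elliptical components with proportional scatter matrices, but study the eigenvectors of a kurtosis matrix. All of these results restrict the components, and for the general theorem we know of no proof other than the original one.

The first-order condition itself is well known outside the mixture setting. For sphered data it is the fixed-point equation of Hyvärinen and Oja (1997); see also Miettinen, Taskinen, Nordhausen, and Oja (2015, thm. 3). A sample version appears as equation (12) of Peña and Prieto (2001), where it is used only to compute the directions.

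In this article, we write that condition as the orthogonality of one cubic polynomial to the data, and we expand the cubic within each component. Both ingredients are standard. Our contribution is the observation that this single expansion yields the general theorem with its terms already grouped, so that it replaces stages (i)–(iii). The condition is derived below in one line, and the proof uses no outside result.

Section 2 contains the theorem and its two corollaries. Section 3 compares the two proofs and comments on the scope of the results. The Appendix checks that our coefficients agree with the published ones.

## 2. DIRECTIONS OF EXTREME KURTOSIS

Let $\mathbf X$ be a random vector in $\mathbb R^p$ with finite fourth moments and distribution $\alpha_1F_1+\alpha_2F_2$, where $\alpha_1=1-\alpha$, $\alpha_2=\alpha$, and $0<\alpha<1$. Write $E_i$, $\boldsymbol\mu_i$, and $\mathbf V_i$ for the expectation, the mean, and the covariance matrix under $F_i$, and put $\beta=\alpha_1\alpha_2$.

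For a direction $\mathbf d$, let $z=\mathbf d'\mathbf X$, $m_i=\mathbf d'\boldsymbol\mu_i$, $\Delta=m_2-m_1$, and $m_i(j)=E_i(z-m_i)^j$. The theorem involves three vectors for each component,

$$
\begin{aligned}
\mathbf V_i\mathbf d&=E_i[(z-m_i)(\mathbf X-\boldsymbol\mu_i)],\\
\boldsymbol\tau_i&=3E_i[(z-m_i)^2(\mathbf X-\boldsymbol\mu_i)],\\
\boldsymbol\phi_i&=4E_i[(z-m_i)^3(\mathbf X-\boldsymbol\mu_i)],
\end{aligned}\tag{1}
$$

where the last two equalities are definitions.

A translation of $\mathbf X$ leaves these vectors, the difference $\boldsymbol\mu_2-\boldsymbol\mu_1$, and the kurtosis of $z$ unchanged. We therefore place the origin at the overall mean, so that $E\mathbf X=\mathbf 0$. Then

$$
\alpha_2\boldsymbol\mu_2=-\alpha_1\boldsymbol\mu_1=\beta(\boldsymbol\mu_2-\boldsymbol\mu_1),
\qquad
\alpha_2m_2=-\alpha_1m_1=\beta\Delta. \tag{2}
$$

The kurtosis coefficient is $\gamma_z(\mathbf d)=Ez^4/(Ez^2)^2$. We consider only directions for which it is defined, that is, $Ez^2>0$. If the components have densities, this excludes no direction.

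The proof is built on the cubic

$$
\psi(t)=t^3-ct,\qquad c=Ez^4/Ez^2 .
$$

The constant $c$ makes $\psi(z)$ uncorrelated with $z$, whatever the direction. At an extreme direction, $\psi(z)$ turns out to be uncorrelated with every coordinate of $\mathbf X$, and the theorem expresses this fact in terms of the components.

**Theorem 1** (Peña and Prieto 2001). *Let $\mathbf X$ be a two-component mixture with finite fourth moments, centered as above. If the unit vector $\mathbf d$ is a local maximizer or minimizer of $\gamma_z$ on the unit sphere, then*

$$
(\lambda_1\mathbf V_1+\lambda_2\mathbf V_2)\mathbf d
=\lambda_3(\boldsymbol\mu_2-\boldsymbol\mu_1)
+\lambda_4(\alpha_1\boldsymbol\phi_1+\alpha_2\boldsymbol\phi_2)
+\lambda_5(\boldsymbol\tau_2-\boldsymbol\tau_1), \tag{3}
$$

*where*

$$
\begin{gathered}
\lambda_i=\alpha_i(c-3m_i^2),\quad i=1,2,\\
\lambda_3=\beta\,\{E_2\psi(z)-E_1\psi(z)\},\qquad
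\lambda_4=\tfrac14,\qquad
\lambda_5=\beta\Delta .
\end{gathered}\tag{4}
$$

*Proof.* Rescaling $\mathbf d$ does not change $\gamma_z$, so an extremum on the sphere is an unconstrained local extremum. The moments $Ez^4$ and $Ez^2$ are polynomials in $\mathbf d$, with gradients $4E[z^3\mathbf X]$ and $2E[z\mathbf X]$. Hence

$$
\mathbf 0=\nabla\log\gamma_z
=\frac{4E[z^3\mathbf X]}{Ez^4}-\frac{4E[z\mathbf X]}{Ez^2}
=\frac{4}{Ez^4}\,E[\psi(z)\mathbf X]. \tag{5}
$$

The expansion of the cubic about $m_i$ is

$$
\psi(z)=\psi(m_i)+(3m_i^2-c)(z-m_i)+3m_i(z-m_i)^2+(z-m_i)^3. \tag{6}
$$

Multiply by $\mathbf X-\boldsymbol\mu_i$ and apply $E_i$. The constant term disappears, and the other three are given by (1), so

$$
E_i[\psi(z)\mathbf X]
=E_i[\psi(z)]\,\boldsymbol\mu_i+(3m_i^2-c)\mathbf V_i\mathbf d+m_i\boldsymbol\tau_i+\tfrac14\boldsymbol\phi_i . \tag{7}
$$

By (5), the average of (7) with weights $\alpha_1,\alpha_2$ is zero. By (2), this is equation (3) with the coefficients (4). ∎

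For elliptical components, the vectors $\boldsymbol\tau_i$ and $\boldsymbol\phi_i$ can be eliminated by a standard symmetry argument. Recall that $F_i$ is elliptical if, under $F_i$, the vector $\mathbf X-\boldsymbol\mu_i$ is distributed as $\mathbf A\mathbf U$, where $\mathbf A\mathbf A'=\mathbf V_i$ and $\mathbf U$ has identity covariance matrix and an orthogonally invariant distribution. All nondegenerate projections of $F_i$ then have the same kurtosis, $\gamma_i=EU_1^4$.

**Corollary 1.** *Under the assumptions of Theorem 1, if both components are elliptical, then*

$$
(\bar\lambda_1\mathbf V_1+\bar\lambda_2\mathbf V_2)\mathbf d=\lambda_3(\boldsymbol\mu_2-\boldsymbol\mu_1),
\qquad
\bar\lambda_i=\lambda_i-\alpha_i\gamma_i\,m_i(2). \tag{8}
$$

*Proof.* Fix $i$ and let $\mathbf e_1$ be the first coordinate vector. We may multiply $\mathbf A$ on the right by any orthogonal matrix, so we can assume that $\mathbf A'\mathbf d=s\mathbf e_1$, where $s^2=m_i(2)$. In this representation $z-m_i=sU_1$ and $\mathbf V_i\mathbf d=s\mathbf A\mathbf e_1$.

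The distribution of $\mathbf U$ is unchanged when the sign of one coordinate is reversed, so $E[U_1^2\mathbf U]=\mathbf 0$ and $E[U_1^3\mathbf U]=\gamma_i\mathbf e_1$. Thus

$$
\boldsymbol\tau_i=\mathbf 0,\qquad
\boldsymbol\phi_i=4s^3\gamma_i\mathbf A\mathbf e_1=4\gamma_i\,m_i(2)\,\mathbf V_i\mathbf d,
$$

and (3) becomes (8). ∎

For normal components with a common covariance matrix, maxima can be told apart from minima. We include this case for completeness. The argument is that of Alashwali and Kent (2015).

**Corollary 2.** *Let $F_i=N_p(\boldsymbol\mu_i,\mathbf V)$, with $\mathbf V$ positive definite and $\boldsymbol\mu_1\ne\boldsymbol\mu_2$. The unit vectors proportional to $\mathbf V^{-1}(\boldsymbol\mu_2-\boldsymbol\mu_1)$ are exactly the global minimizers of $\gamma_z$ on the unit sphere if $|\alpha-1/2|<1/\sqrt{12}$, and exactly the global maximizers if $|\alpha-1/2|>1/\sqrt{12}$. In the case of equality, $\gamma_z=3$ in every direction.*

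*Proof.* Up to a constant, $z$ is distributed as $\Delta B+W$, where $B$ is a Bernoulli variable with parameter $\alpha$ and $W$ is an independent $N(0,\mathbf d'\mathbf V\mathbf d)$ variable. The variable $B$ has variance $\beta$ and fourth cumulant $\beta(1-6\beta)$, and the fourth cumulant of $W$ is zero. Cumulants of independent variables add, so

$$
\gamma_z=3+\beta(1-6\beta)\left(\frac{r^2}{1+\beta r^2}\right)^2,
\qquad r^2=\frac{\Delta^2}{\mathbf d'\mathbf V\mathbf d}. \tag{9}
$$

The squared factor is strictly increasing in $r^2$. By the Cauchy–Schwarz inequality, $r^2$ is largest exactly when $\mathbf V\mathbf d$ is proportional to $\boldsymbol\mu_2-\boldsymbol\mu_1$. The three cases follow from the sign of $1-6\beta=6\{(\alpha-1/2)^2-1/12\}$. ∎

## 3. SOME REMARKS ON THE ARGUMENT

*Remark 1.* Both proofs of Theorem 1 use the vanishing of a gradient, but they differ in what is differentiated. The original proof first writes $\gamma_z$ as a rational function of seven quantities that depend on $\mathbf d$, namely $\Delta$ and $m_i(j)$ for $i=1,2$ and $j=2,3,4$. The product and quotient rules then spread $\mathbf V_i\mathbf d$ and $\boldsymbol\mu_2-\boldsymbol\mu_1$ over several terms, which must be collected again.

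In (5) only $z^4$ and $z^2$ are differentiated, and the numerator and denominator are merged into $\psi$ before the mixture is used. What remains, $E[\psi(z)\mathbf X]$, is the expectation of a fixed function, so it can be evaluated one component at a time. Each vector then occurs exactly once in (7). In Corollary 1, a change of sign takes the place of the derivatives of characteristic functions used in the original.

*Remark 2.* The proof shows that, for every direction, the right side of (3) minus the left side equals $\tfrac14(Ez^4)\nabla\log\gamma_z$. Equation (3) with the coefficients (4) therefore holds if and only if $\mathbf d$ is a stationary direction.

Moreover, the number of components enters only through (2). For a centered mixture $\sum_{i=1}^k\alpha_iF_i$ with finite fourth moments, (5) and (7) show that the stationary directions are the solutions of

$$
\sum_{i=1}^k\alpha_i(c-3m_i^2)\mathbf V_i\mathbf d
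=\sum_{i=1}^k\alpha_i\left\{E_i[\psi(z)]\,\boldsymbol\mu_i+m_i\boldsymbol\tau_i+\tfrac14\boldsymbol\phi_i\right\}.
$$

*Remark 3.* Like the published version, Corollary 1 describes the form of an equation. It does not imply that every extreme direction gives a useful classification rule. In the model of Corollary 2 with $p\ge2$, formula (9) shows that any direction orthogonal to $\boldsymbol\mu_2-\boldsymbol\mu_1$ is extreme, with $\gamma_z=3$. Along such a direction the two projected components coincide, and all three coefficients in (8) are zero.

## APPENDIX: THE COEFFICIENTS IN THE ORIGINAL NOTATION

Peña and Prieto (2001) express their coefficients through

$$
\sigma_m^2=\alpha_1m_1(2)+\alpha_2m_2(2),\qquad
\tilde\sigma_m^2=\alpha_2m_1(2)+\alpha_1m_2(2),\qquad
r=\Delta/\sigma_m,
$$

which presupposes $\sigma_m>0$. From (2) we have $m_1=-\alpha_2\Delta$ and $m_2=\alpha_1\Delta$, so that

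$$
c=\gamma_z\,Ez^2=\gamma_z\sigma_m^2(1+\beta r^2).
$$

Applying $E_i$ to (6) gives $E_i\psi(z)=m_i^3-cm_i+3m_i\,m_i(2)+m_i(3)$, and hence

$$
E_2\psi(z)-E_1\psi(z)=(\alpha_1^3+\alpha_2^3)\Delta^3-c\Delta+3\Delta\tilde\sigma_m^2+m_2(3)-m_1(3).
$$

With these values, division of (4) by $\sigma_m^2$ yields

$$
\begin{aligned}
\lambda_1/\sigma_m^2&=\alpha_1\{\gamma_z+\alpha_2r^2(\alpha_1\gamma_z-3\alpha_2)\},\\
\lambda_2/\sigma_m^2&=\alpha_2\{\gamma_z+\alpha_1r^2(\alpha_2\gamma_z-3\alpha_1)\},\\
\lambda_3/\sigma_m^2&=\beta\sigma_m\left\{\frac{m_2(3)-m_1(3)}{\sigma_m^3}
+r\left(\frac{3\tilde\sigma_m^2}{\sigma_m^2}-\gamma_z\right)
+r^3(\alpha_1^3+\alpha_2^3-\beta\gamma_z)\right\},\\
\lambda_4/\sigma_m^2&=1/(4\sigma_m^2),\\
\lambda_5/\sigma_m^2&=\beta r/\sigma_m .
\end{aligned}
$$

These are the five coefficients in their equation (6).

The same division turns (8) into their Corollary 1. Indeed, an elliptical component has $m_i(3)=0$, and if its centered characteristic function is written as $g_i(-\mathbf t'\mathbf V_i\mathbf t/2)$, the terms of order four show that $\gamma_i=3g_i''(0)$.
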